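# Batch Size Lower Bounds for Accelerated Stochastic Step Search with Unbiased Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic FISTA step search of [1] attains the accelerated rate when, for bounded step sizes, the gradient variance decays faster than $k^{-4}$ and the function value error faster than $k^{-3}$. Fixed-step methods with unbiased gradients need only variance $N^{-3}$ over $N$ iterations. We show that this gap cannot be closed by any method whose iterates lie in the span of the estimates that passed the Armijo test. Our oracles average independent, unbiased samples of variance at most one and satisfy the probabilistic norm condition. With exact function values, batches of size $N^s$ with $s<7/2$ leave a worst-case error above $N^{-2+\lambda}$ for some $\lambda>0$. With bounded step sizes and value errors of order $N^{-v}$ that may depend on the gradient estimate, the same holds with high probability when $s<4$ and $s+v<7$. In this setting the exponent $4$ of [1] cannot be lowered uniformly over $v>3$. For exact values and batches of size $N^u/\|\nabla f\|$, we show that the critical exponent is $u=2$, attained by an idealized method.

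## 1. Introduction

We study the problem $\min_{x\in\mathbb R^d}f(x)$ when gradients are estimated by sampling and each step must pass a sufficient decrease test. All methods start at $x_0=0$.

**Assumption 1** The function $f$ is convex and $L$-smooth, and has a minimizer $x^*$ with $\|x^*\|\le1$. We write $f_*=f(x^*)$.

Step search methods [3, 4] discard a gradient estimate when its trial step fails, and then draw a new one. Tran, Nguyen and Scheinberg [1] combined this mechanism with acceleration and proved an expected complexity of $O(1/\sqrt\epsilon)$. A composite version appears in [2], and high-probability bounds for a related method in [5]. Besides the norm condition, [1] requires the gradient error to decay as in the deterministic analysis of [6]. For minibatch estimates this amounts to about $k^4$ samples at iteration $k$.

That requirement allows for bias, so one might expect to weaken it for unbiased estimates. Indeed, with unbiased estimates of variance $\sigma^2$, Lan's method [7] has error $O(L/N^2+\sigma/\sqrt N)$ after $N$ iterations, and batches of size $N^3$ suffice. Ji and Lan [8] obtain optimal rates without knowing $L$, using separate batches and no acceptance test. We ask whether any step search method can work with such batches.

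The obstacle is that an unbiased estimate need not remain unbiased once we condition on its acceptance. Related biases are known for particular algorithms, including SGD with a stochastic line search [9] and clipped SGD [10]. A lower bound for all step search methods faces two further difficulties. Where the gradient is small, the norm condition forces accurate estimates. Where it is large, the test accepts almost every estimate and creates little bias. A method may query points of either kind.

The closest lower bound is due to Vasin and Gasnikov [11]. For a deterministic oracle with relative error $\kappa$, they show that linear-span methods have worst-case error $\Omega(N^{-2+2\arcsin(\kappa)/\pi})$. Their instance is quadratic and their oracle is biased, with no absolute bound on the error or the gradient. It therefore does not cover the setting of [1].

**Contributions.** We construct a function on which acceleration fails although the gradient errors are small in the relative sense and at most about $N^{-2}$ in absolute size. Its gradient is at most about $N^{-3/2}$ everywhere. The Armijo test can produce these errors from unbiased estimates whose variance is about the product $N^{-7/2}$. This gives our lower bounds (Theorem 4 and Corollary 5). For deterministic methods we remove the span restriction (Theorem 6). Finally, an idealized step search with batches proportional to $1/(\epsilon\|\nabla f\|)$ is accelerated (Theorem 7), which matches the gradient-dependent part of the lower bound.

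## 2. Function oracles

**(i) Stochastic first-order oracle.** At each point $y$ there is a sample distribution, depending only on $y$. Given $y$ and a batch size $n$, the oracle returns the average $g$ of $n$ fresh independent samples $g(y,\xi)$.

**(ii) Stochastic zeroth-order oracle.** Given a trial step from $y$ to $y-\alpha g$, the oracle returns estimates $f^y$ and $f^p$ of $f(y)$ and $f(y-\alpha g)$. Their law may depend on the data of the trial, including $g$. We call them *unbiased* if their errors have mean zero given the past and $g$.

## 3. Algorithm Framework

Fix an Armijo constant $\eta\in(0,1]$. A *step search method* is any instance of the following scheme.

**Algorithm 1** General step search

1. Set $V_0=\{0\}$. For $k=1,2,\dots$, repeat steps 2–5.
2. Choose $y_k\in V_{k-1}$, a step size $\alpha_k>0$ and a batch size $n_k$.
3. Obtain $g_k,f_k^y,f_k^p$ from the oracles, and test
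$$f_k^p\le f_k^y-\eta\alpha_k\|g_k\|^2.\tag{1}$$
4. If (1) holds, set $V_k=V_{k-1}+\operatorname{span}\{g_k\}$. Otherwise set $V_k=V_{k-1}$.
5. Choose $x_k\in V_k$.

The choices may be randomized, and may depend on the whole history and even on $f$ itself. Thus the scheme allows any momentum rule, any step size rule and exact minimization over $V_k$. It contains the algorithm of [1].

**Filtration and hitting time.** Let $\mathcal F_{k-1}$ contain everything that precedes the sampling at iteration $k$, including $y_k,\alpha_k,n_k$. Let $N_\epsilon$ be the first $k$ with $f(x_k)-f_*\le\epsilon$. The value error at iteration $k$ is
$$\mathcal E_k=|f_k^y-f(y_k)|+|f_k^p-f(y_k-\alpha_kg_k)|.$$

**Definition 1 (True iteration)** As in [1], iteration $k$ is *true* if $\|g_k-\nabla f(y_k)\|\le\kappa_g\|\nabla f(y_k)\|$ (the norm condition) and each value estimate has error at most $\kappa_f\alpha_k^2\|g_k\|^2$.

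**Assumption 2**

(i) For every $y$, $\mathbb E\,g(y,\xi)=\nabla f(y)$ and $\mathbb E\|g(y,\xi)-\nabla f(y)\|^2\le1$.

(ii) For every $k$ and every choice of $y_k,\alpha_k,n_k$, iteration $k$ is true with probability at least $p$, conditionally on $\mathcal F_{k-1}$.

The constants $\kappa_g>0$, $\kappa_f\ge0$ and $p\in(1/2,1)$ are arbitrary and fixed.

Up to constants, [1] also bounds the conditional mean squared gradient error by $1/(\alpha_k^2t_k^2k^{2+\beta})$ and the conditional mean value error by $1/(\alpha_kt_k^2k^{1+\beta'})$. Here $t_k$ is the momentum parameter and $\beta,\beta'>0$. If $\alpha_k\le\alpha_{\max}$ throughout, the momentum recursion gives $\alpha_kt_k^2=O(k^2)$. Those conditions then follow, for a large enough $C$, from
$$n_k=\lceil Ck^s\rceil,\qquad \mathbb E[\mathcal E_k\mid\mathcal F_{k-1}]\le k^{-v}/C,\tag{2}$$
with $s=4+\beta$ and $v=3+\beta'$.

## 4. Analysis

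### 4.1. Lower Bound for Every Step Search Method

We begin with the hard function. Apart from a small remainder, its gradient advances along a chain of subspaces one step at a time.

**Lemma 2 (Hard function)** Let $N\ge1$ be an integer, $1\le m\le N$ and $0<\nu\le1/4$. There are a function $f$ on $\mathbb R^{2N+2}$ satisfying Assumption 1 with $L=5$, and subspaces $E_0\subset\dots\subset E_N$, such that:

(a) For $x\in E_N$, $\;f(x)-f_*\ge m^\nu/(64N^2)$ and $\|\nabla f(x)\|\ge1/(16N^2)$.

(b) For every $x$, $\;\|\nabla f(x)\|\le16m^2/(\nu^2N^{3/2})$.

(c) For $k<N$ and $y\in E_k$,
$$\operatorname{dist}(\nabla f(y),E_{k+1})\le\min\Big\{\frac{2m^2}{\nu N^2},\ 4\nu\|\nabla f(y)\|\Big\}.$$

Next we place the remainder in rare samples, which the test removes. Rare Bernoulli samples are used to hide gradient information in [12]. Here the information is lost even when such a sample is drawn.

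**Lemma 3 (Rare samples are rejected)** Let $f$ be convex and $\nabla f(y)=h+r$, where $h\perp r$ and $0<\|r\|\le1$. Let a sample equal $h+r/\|r\|^2$ with probability $\|r\|^2$, and $h$ otherwise. Then Assumption 2(i) holds at $y$, and the average $g$ of $n$ samples satisfies
$$\mathbb E\|g-\nabla f(y)\|\le2\|r\|,\qquad \mathbb P(g\ne h)\le n\|r\|^2.$$
If $n\|r\|\|\nabla f(y)\|\le\eta/2$ and the values are exact, every outcome $g\ne h$ fails (1) for every $\alpha>0$.

Our main result allows the batch size to grow as the gradient shrinks:
$$n_k\le\max\Big\{N^s,\ \frac{N^u}{\|\nabla f(y_k)\|},\ \frac{C_0}{\|\nabla f(y_k)\|^2}\Big\}\qquad(k\le N).\tag{3}$$
The last term is the batch size prescribed by the norm test of [13].

**Theorem 4 (Lower bound)** Fix $C_0\ge1$ and $u<2$. Suppose that either

(i) $0<s<7/2$, or

(ii) $7/2\le s<4$ and $0<v<7-s$.

Then there is $\lambda\in(0,1)$ with the following property. For every sufficiently large $N$, there are a function on $\mathbb R^{2N+2}$ and oracles satisfying Assumptions 1 and 2, with $L=5$, on which every step search method obeying (3) has
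$$f(x_k)-f_*>N^{-2+\lambda}\qquad\text{for all }k\le N.\tag{4}$$
In case (i), the values are exact and (4) holds with probability one. In case (ii), (4) holds with probability at least $1-1/N$. The values are then unbiased, satisfy $\mathbb E[\mathcal E_k\mid\mathcal F_{k-1}]\le\alpha_kN^{-v}$, and are exact for $k>N$.

**Corollary 5 (Expected hitting time)** Fix $C,\alpha_{\max}>0$ and $s,v>0$ with $s<4$ and $s+v<7$. There is $\lambda\in(0,1)$ such that, for every sufficiently small $\epsilon$, some instance satisfying Assumptions 1 and 2 with $L=5$ has the following property. For every step search method with $n_k=\lceil Ck^s\rceil$ and $\alpha_k\le\alpha_{\max}$, condition (2) holds and
$$\mathbb E[N_\epsilon]\ge\tfrac12\,\epsilon^{-1/(2-\lambda)}.$$
If $s<7/2$, the values are exact and no bound on $\alpha_k$ is needed.

In the notation of [1], the corollary applies whenever $-4<\beta<0$ and $0<\beta'<-\beta$. Hence no step search method with bounded step sizes extends the guarantee of [1], which covers every $\beta'>0$, to a negative $\beta$. This remains so when all estimates are unbiased.

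For deterministic methods, the span restriction can be replaced by a restriction on information. Call a method *blind to rejected estimates* if it chooses $y_k,x_k\in\mathbb R^d$, $\alpha_k$ and $n_k$ freely, but observes only:

- the vectors $g_k$ that pass (1);
- the numbers $f_k^y$, $f_k^p$, $\|g_k\|$ and $\|\nabla f(y_k)\|$;
- exact values of $f$ at up to $Q$ further points per iteration, where $Q$ does not depend on $d$.

**Theorem 6** The conclusion of Theorem 4 holds for every deterministic method that is blind to rejected estimates and obeys (3). The instance now depends on the method, and its dimension may be larger.

### 4.2. A Batch Rule That Restores Acceleration

The next method shows that the condition $u<2$ is sharp. It is idealized: it uses $L$, the norm $\|\nabla f(y)\|$ and an exact search on a segment. The segment search and the accuracy-dependent weights follow the ideas of [14].

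**Algorithm 2** Step search with gradient-dependent batches

Set $\alpha=(1-\eta)/L$, $\theta=(1-\eta)/4$, $C_1=16/\theta^2$, $x=z=0$ and $A=0$. While $A<1/\epsilon$:

1. Let $y$ minimize $f$ on $[x,z]$, and put $G=\|\nabla f(y)\|$. If $G\le\epsilon/4$, return $y$.
2. Let $a_0>0$ solve $a_0^2=2\eta\alpha(A+a_0)$. Put $a=\min\{1/\epsilon-A,\ \max\{a_0,\epsilon/(4G^2)\}\}$.
3. Draw $g$ at $y$ with batch size $\lceil C_1/(\epsilon G)\rceil$. Put $\hat g=g$ if (1) holds, and $\hat g=0$ otherwise.
4. Set $x\leftarrow y-\alpha\hat g$ and $A\leftarrow A+a$. Replace $z$ by the projection of $z-a\hat g$ onto the unit ball.

When the loop ends, return $x$.

**Theorem 7 (Upper bound)** Suppose Assumptions 1 and 2(i) hold, the values are exact, $\eta<1$ and $0<\epsilon\le1$. Algorithm 2 is a step search method, and its output $\hat x$ satisfies $\mathbb E f(\hat x)-f_*\le\epsilon$. It performs at most
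$$K=1+\sqrt{\frac{2L}{\eta(1-\eta)\epsilon}}$$
iterations and draws at most $K+C_1\sqrt{20K}/\epsilon^2=O(\epsilon^{-9/4})$ samples.

Take $\epsilon=c/N^2$ with a large constant $c$. For large $N$ we get $K\le N$ and $n_k\le\max\{1,N^2/\|\nabla f(y_k)\|\}$. So Theorem 4(i) is false for $u=2$. The total number of samples is $O(N\cdot N^{7/2})$, whereas a cap of $N^s$ on every batch rules out acceleration for each $s<7/2$.

**Remark 1 (Discussion and Future Work)** The lower bounds concern individual batch sizes, and we do not claim that the total in Theorem 7 is optimal. They use rare large samples, which a variance bound permits, and a test without additive tolerance. In case (ii), the value errors occur on the batches that contain a rare sample. This is admissible because the accuracy requirements, like those in Assumption 2 of [1], are conditioned on the past only. We have not optimized $\lambda$. For exact values and a fixed cap $N^s$ on the batches, the range $7/2\le s<4$ remains open.

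## Appendix A. Detailed Proofs for the Lower Bounds

### A.1. Proof of Lemma 2: Hard function

We add a small long-range term to Nesterov's chain quadratic [15], and then cap the gradient in a way that preserves the chain. The long-range term is a variant of a shifted fractional difference [16]. Its role is to produce a spectrum in a complex sector, which is also the source of hardness in [11].

**Step 1: Operators.** We first work in real $\ell^2(\mathbb Z)$. Let $E_k$ consist of the sequences supported in $[-k,k]$. A bounded function $\sum_ic_iw^i$ on the unit circle, with real $c_i$, is the *symbol* of the operator $x\mapsto(\sum_ic_ix_{j+i})_j$. The transpose has the conjugate symbol. By Parseval's identity, if the symbols of $X$ and $Y$ satisfy $|\hat X|\le c|\hat Y|$ pointwise, then $\|Xx\|\le c\|Yx\|$ for all $x$.

Let $(Dx)_j=x_{j+1}-x_j$ and $\Delta=D^\top D$. The symbol of $\Delta$ is $\psi(w)=-(1-w)^2/w$, which equals $4\sin^2(\phi/2)$ at $w=e^{\mathrm i\phi}$. Put
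$$M=2N+1,\quad q=\frac N{N+1},\quad \mu_0=-\psi(q)=\frac1{N(N+1)},\quad \mu=m^\nu\mu_0,\quad\rho=\frac{m-1}M.$$
Using the principal branch, define
$$\chi(w)=\Big(1+\rho\,\frac{1+w}{1-w}\Big)^\nu,\qquad b(w)=\mu+\psi(w)\chi(w).$$
The function $wb(w)$ is analytic in the unit disc, continuous on its closure and real on $(-1,1)$. Hence $b(w)=\sum_{i\ge-1}b_iw^i$ with real square-summable coefficients. Let $B$ be the operator with symbol $b$. Since $\chi(q)=m^\nu$,
$$\sum_{i\ge-1}b_iq^i=b(q)=0.\tag{5}$$

On the circle, away from $w=1$,
$$|\chi|=\big(1+\rho^2\cot^2(\phi/2)\big)^{\nu/2},\qquad|\arg\chi|\le\pi\nu/2.\tag{6}$$
Let $P$ be the self-adjoint operator with symbol $\mu+\psi(|\chi|-1)$. The inequality $(1+t)^{\nu/2}\le1+\nu t/2$ gives
$$0\le\psi(|\chi|-1)\le2\nu\rho^2\le(m-1)^2\mu_0.$$
As $m^\nu+(m-1)^2\le m^2$, we obtain
$$\mu I\preceq P\preceq m^2\mu_0I\preceq I.\tag{7}$$

**Step 2: The function.** Let $x_j^*=c_0q^{|j|}$, where $c_0^2=(1-q^2)/(1+q^2)$ and $c_0>0$. Then $\|x^*\|=1$ and $\|x^*\|_1^2=M(1+q)^2/(1+q^2)\le2M$. For $j\ne0$ we have $(\Delta x^*)_j=-\mu_0x_j^*$. The entries of $\Delta x^*$ sum to zero, so
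$$\|\Delta x^*\|_1\le2\mu_0\|x^*\|_1\le3\mu_0\sqrt M.\tag{8}$$

Set $\delta=m^2\mu_0/\nu$, $\Gamma=5\delta\sqrt M/\nu$ and $\ell=\sqrt\mu/\nu$. Define the closed convex sets
$$\mathcal K=\{z\in\ell^2:\|D^\top z\|_1\le\Gamma\},\qquad\mathcal B=\{z\in\ell^2:\|z\|\le\ell\}.$$
For either set $S$, the function $H_S(x)=\max_{z\in S}\{\langle z,x\rangle-\|z\|^2/2\}$ is convex, and its gradient is the projection $\Pi_S$. Let
$$F(x)=H_{\mathcal K}(Dx)-\langle\Delta x^*,x\rangle+H_{\mathcal B}\big(P^{1/2}(x-x^*)\big).$$
Since $\|D\|\le2$ and $\|P\|\le1$, the function $F$ is convex and $5$-smooth. Write $e=x-x^*$ and $\tau=\min\{1,\ell/\|P^{1/2}e\|\}$, with $\tau=1$ if $e=0$. Then
$$\nabla F(x)=D^\top\Pi_{\mathcal K}(Dx)-\Delta x^*+\tau Pe,\qquad\|\tau Pe\|\le\ell\|P\|^{1/2}\le\delta.\tag{9}$$
By (8) and (9),
$$\|\nabla F(x)\|\le\Gamma+3\mu_0\sqrt M+\delta\le\frac{9\delta\sqrt M}\nu\le\frac{16m^2}{\nu^2N^{3/2}}.\tag{10}$$

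**Step 3: The gap.** By (8), $Dx^*\in\mathcal K$. The sum of the first two terms of $F$ therefore has zero gradient at $x^*$, and
$$F(x)-F(x^*)\ge H_{\mathcal B}(P^{1/2}e)\ge0.$$
For $x\in E_N$,
$$\|e\|^2\ge\sum_{|j|>N}(x_j^*)^2=\frac{2q^{2N+2}}{1+q^2}\ge\frac1{16}.$$
Thus $\|P^{1/2}e\|\ge\sqrt\mu\|e\|\ge\sqrt\mu/4$. The ratio $H_{\mathcal B}(z)/\|z\|$ is nondecreasing in $\|z\|$, and equals $\sqrt\mu/8$ when $\|z\|=\sqrt\mu/4\le\ell$. It follows that
$$F(x)-F(x^*)\ge\frac\mu8\|x-x^*\|\ge\frac\mu{32}\qquad(x\in E_N).\tag{11}$$

**Step 4: The remainder.** Let $x\in E_k$ with $k<N$. Split $\nabla F(x)=h+r$, where $h\in E_{k+1}$ and $r\perp E_{k+1}$.

The sequence $Dx$ is supported in $I=[-k-1,k]$. Every $z\in\ell^2$ tends to zero at both ends, so setting its entries outside $I$ to zero cannot increase its total variation $\|D^\top z\|_1$. Nor can this increase its distance to $Dx$. Hence $\Pi_{\mathcal K}(Dx)$ is supported in $I$, and $D^\top\Pi_{\mathcal K}(Dx)\in E_{k+1}$. From (9),
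$$\|r\|\le\mu_0+\delta\le2\delta.\tag{12}$$
We now show that $\|r\|\le4\nu\|\nabla F(x)\|$.

*Case 1: $Dx\notin\mathcal K$.* Here $\|D^\top\Pi_{\mathcal K}(Dx)\|_1=\Gamma$, since otherwise the projection could be moved toward $Dx$. Vectors in $E_{k+1}$ have at most $M$ nonzero entries, so
$$\|h\|\ge\frac{\Gamma-\|\Delta x^*\|_1}{\sqrt M}-\delta\ge\frac{5\delta}\nu-4\delta\ge\frac\delta\nu.$$
Together with (12), this gives $\|r\|\le2\nu\|\nabla F(x)\|$.

*Case 2: $Dx\in\mathcal K$.* Here $\nabla F(x)=Te$, where $T=\Delta+\tau P$ has symbol
$$\hat T=(1-\tau)\psi+\tau(\mu+\psi|\chi|).$$
Let $R=(1-\tau)\Delta+\tau B$. By (6), the symbol of $T-R$ has modulus $\tau\psi\,\big||\chi|-\chi\big|\le(\pi\nu/2)\hat T$. The same holds for $T-R^\top$. Therefore
$$\max\{\|(T-R)e\|,\ \|(T-R^\top)e\|\}\le\frac{\pi\nu}2\|Te\|.$$

For $j\ge k+2$ and $i\ge-1$, we have $e_{j+i}=-c_0q^{j+i}$. By (5), $(Be)_j=0$, and so $(Re)_j=(1-\tau)\mu_0x_j^*$. Symmetrically, $(R^\top e)_j=(1-\tau)\mu_0x_j^*$ for $j\le-k-2$. Comparing $T$ with $R$ on the right tail and with $R^\top$ on the left tail gives
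$$\|r\|\le\frac{\pi\nu}{\sqrt2}\|Te\|+(1-\tau)\mu_0.$$
The last term vanishes if $\tau=1$. If $\tau<1$, comparison of symbols and (7) give
$$\|Te\|\ge\tau\|Pe\|\ge\sqrt\mu\,\tau\|P^{1/2}e\|=\sqrt\mu\,\ell\ge\mu_0/\nu.$$
Either way, $\|r\|\le(\pi/\sqrt2+1)\nu\|Te\|\le4\nu\|\nabla F(x)\|$.

**Step 5: Finite dimension.** Let $f$ be the restriction of $F$ to $W=E_N+\operatorname{span}\{x^*\}$, which has dimension $2N+2$. Then $x^*$ minimizes $f$ and $\nabla f=\Pi_W\nabla F$, so (10) gives (b). By (11) and convexity, $\|\nabla f\|\ge\mu/8$ on $E_N$. Since $\mu\ge m^\nu/(2N^2)$, part (a) follows.

In Step 4, restriction leaves $h$ unchanged and replaces $r$ by $\Pi_Wr$. This vector is still orthogonal to $E_{k+1}$, and its norm is at most $\|r\|$. Thus (12) persists. The relative bound also persists, because $t\mapsto t/\sqrt{\|h\|^2+t^2}$ is nondecreasing. This proves (c). ∎

### A.2. Proof of Lemma 3: Rare samples are rejected

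A sample has mean $h+r$ and variance $1-\|r\|^2$. A batch has the form
$$g=h+\frac{J}{n\|r\|^2}\,r,\qquad J\sim\operatorname{Binomial}(n,\|r\|^2).\tag{13}$$
The coefficient of $r$ is nonnegative with mean one, so $\mathbb E\|g-\nabla f(y)\|\le2\|r\|$. Also $\mathbb P(J\ge1)\le n\|r\|^2$.

Suppose $J\ge1$ and $n\|r\|\|\nabla f(y)\|\le\eta/2$. By orthogonality, $\|g\|\ge1/(n\|r\|)\ge2\|\nabla f(y)\|/\eta>0$. Convexity gives
$$f(y-\alpha g)\ge f(y)-\alpha\|\nabla f(y)\|\|g\|\ge f(y)-\tfrac12\eta\alpha\|g\|^2.$$
Hence (1) fails. ∎

### A.3. Proof of Theorem 4: Lower bound

**Parameters.** Set
$$\nu=\min\{1/4,\ \kappa_g(1-p)/16,\ \eta/(8C_0)\}.$$
Choose $\zeta\in(0,1)$ with $2\zeta<2-u$. In case (i), require also $4\zeta<7/2-s$. In case (ii), require $4\zeta<4-s$ and $8\zeta<7-s-v$. Apply Lemma 2 with $m=N^\zeta$, and put $\lambda=\nu\zeta/2$. For large $N$, Lemma 2(a) gives $f-f_*>N^{-2+\lambda}$ on $E_N$.

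**Gradient oracle.** For $y\in E_{N-1}$, let $j$ be the least index with $y\in E_j$, and let $r(y)$ be the component of $\nabla f(y)$ orthogonal to $E_{j+1}$. For all other $y$, put $r(y)=0$. Let $h(y)=\nabla f(y)-r(y)$ and $G=\|\nabla f(y)\|$. By Lemma 2, uniformly in $y$,
$$\|r\|=O(N^{2\zeta-2}),\qquad G=O(N^{2\zeta-3/2}),\qquad\|r\|\le4\nu G.\tag{14}$$
In particular $\|r\|\le1$ for large $N$. Use the samples of Lemma 3 where $r\ne0$, and the exact gradient elsewhere. Assumption 2(i) holds. By Markov's inequality, for every batch size the norm condition fails with probability at most $8\nu/\kappa_g\le(1-p)/2$.

**Rejection with exact values.** By (14), for large $N$ we have $n\|r\|G\le\eta/2$ in each of the following situations:

- If $n\le C_0/G^2$, then $n\|r\|G\le4\nu C_0\le\eta/2$.
- If $n\le N^u/G$, then $n\|r\|G=O(N^{u-2+2\zeta})=o(1)$.
- If $n\le N^s$ in case (i), then $n\|r\|G=O(N^{s-7/2+4\zeta})=o(1)$.

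In these situations, Lemma 3 shows that every $g\ne h(y)$ is rejected when the values are exact. In case (i) we use exact values throughout, so Assumption 2(ii) holds.

**Value oracle in case (ii).** Let $Z_1,\dots,Z_N$ be fresh independent variables, equal to $1$ with probability $1-N^{-2}$ and to $1-N^2$ otherwise. Then $\mathbb EZ_k=0$ and $\mathbb E|Z_k|\le2$. If $k\le N$, $n_k\le N^s$ and $g_k\ne h(y_k)$, return
$$f_k^p=f(y_k-\alpha_kg_k)+\alpha_k\langle\nabla f(y_k),g_k\rangle Z_k.$$
All other values are exact, so the values are unbiased. When $Z_k=1$, convexity shows that the modified value satisfies $f_k^p\ge f(y_k)$. Since $g_k\ne0$, the trial is rejected.

A value is modified with conditional probability at most $N^s\|r\|^2=O(N^{s-4+4\zeta})$. This is below $(1-p)/2$ for large $N$, so Assumption 2(ii) holds. By (13), $\langle\nabla f(y),g\rangle=\|h\|^2+J/n$. Using (14) and $s\ge3$, for large $N$ we get
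$$\mathbb E[\mathcal E_k\mid\mathcal F_{k-1}]\le2\alpha_k\|r\|^2(N^sG^2+1)=\alpha_k\,O(N^{s-7+8\zeta})\le\alpha_kN^{-v}.$$

**Conclusion.** In case (ii), restrict to the event $Z_1=\dots=Z_N=1$, which has probability at least $1-1/N$. In both cases, under (3), the only estimate that can be accepted at an iteration $k\le N$ is $h(y_k)$. If $V_{k-1}\subset E_{k-1}$, then $h(y_k)\in E_k$, and so $V_k\subset E_k$. By induction $x_k\in E_N$ for all $k\le N$, which gives (4). ∎

### A.4. Proof of Corollary 5: Expected hitting time

Choose $s'>s$ and $v'>v$ with $s'<4$ and $s'+v'<7$. If $s<7/2$, take also $s'<7/2$. Apply Theorem 4 with these exponents, $u=C_0=1$ and $N=\lfloor\epsilon^{-1/(2-\lambda)}\rfloor$.

For small $\epsilon$ and all $k\le N$, we have $\lceil Ck^s\rceil\le N^{s'}$ and $\alpha_{\max}N^{-v'}\le k^{-v}/C$. The values are exact for $k>N$. Thus (2) and (3) hold. Since $N^{-2+\lambda}\ge\epsilon$, inequality (4) implies $N_\epsilon\ge N+1$. Therefore
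$$\mathbb E[N_\epsilon]\ge(1-1/N)(N+1)\ge\tfrac12\epsilon^{-1/(2-\lambda)}.\qquad∎$$

### A.5. Proof of Theorem 6: Removing the span restriction

We use the resisting rotation argument of [17]. For a linear isometry $U:\mathbb R^{2N+2}\to\mathbb R^d$, consider the function $f(U^\top x)$. Its oracles call those of Section A.3 at $U^\top y$ and multiply the samples by $U$. All assumptions and error bounds are preserved.

We define $U$ successively on $E_0,E_1,\dots,E_N$, and finally on the whole space. Start with any isometry on $E_0$. We follow all sampling outcomes, taking $Z_k=1$ in case (ii).

At stage $k$, the map $U$ is defined on $E_k$. On every branch, run the method from the end of test $k$ (from its start if $k=0$) until it submits trial $k+1$. At stage $N$, stop when it outputs $x_N$. Answer its requests as if the unassigned columns of $U$ were orthogonal to every submitted point. Then extend $U$ to the next subspace, choosing the new columns orthogonal to the old ones and to all points submitted so far on all branches, including the outputs $x_j$.

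This choice makes the earlier answers correct, and gives $U^\top y_{k+1}\in E_k$ and $U^\top x_k\in E_k$. The numbers observed at trial $k+1$ depend on $U$ only through $U^\top y_{k+1}$. By Section A.3, the only vector that can be accepted is $Uh(U^\top y_{k+1})\in UE_{k+1}$. So the next stage is well defined.

By Lemma 2(a) and (3), the batch sizes are bounded independently of $d$. Each trial has at most $n_k+1$ sampling outcomes. The total number of submitted points is therefore bounded independently of $d$, and the construction succeeds for large $d$. On every branch considered, $U^\top x_k\in E_N$ for all $k\le N$, which gives (4). ∎

## Appendix B. Detailed Proof of Theorem 7

The points $x,y,z$ remain in the span of the accepted estimates, so Algorithm 2 is a step search method. Below, expectations within an iteration are conditional on the past.

**Bias of the accepted estimate.** Let $e=g-\nabla f(y)$. If $\|e\|\le\theta G$, then $\|e\|\le2\theta\|g\|$. Smoothness then gives
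$$f(y-\alpha g)-f(y)\le-\alpha(1-2\theta-L\alpha/2)\|g\|^2=-\eta\alpha\|g\|^2.$$
Thus rejection implies $\|e\|>\theta G$, and in that case $\|g\|\le2\|e\|/\theta\le2\|e\|^2/(\theta^2G)$. Since $\mathbb E\|e\|^2\le\epsilon G/C_1$ and $G>\epsilon/4$,
$$\|\mathbb E\hat g-\nabla f(y)\|\le\frac{2\,\mathbb E\|e\|^2}{\theta^2G}\le\frac\epsilon8,\qquad\mathbb E\|\hat g\|^2\le G^2+\mathbb E\|e\|^2\le2G^2.\tag{15}$$

**Accuracy.** The segment search gives $f(y)\le f(x)$ and $\langle\nabla f(y),z-y\rangle\ge0$. By convexity and $\|z-x^*\|\le2$,
$$f(y)-f_*\le\langle\nabla f(y),z-x^*\rangle\le2G.\tag{16}$$
Define
$$\Phi=A\big(f(x)-f_*-\epsilon/2\big)+\tfrac12\|z-x^*\|^2,$$
and mark updated quantities by $+$. Whether or not the trial succeeds, $f(x_+)\le f(y)-\eta\alpha\|\hat g\|^2$. The projection is nonexpansive, so
$$\Phi_+-\Phi\le a\big(f(y)-f_*-\epsilon/2\big)-a\langle\hat g,z-x^*\rangle+\big(a^2/2-\eta\alpha A_+\big)\|\hat g\|^2.$$
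By (15) and (16),
$$\mathbb E\Phi_+-\Phi\le-a\epsilon/4+\big(a^2/2-\eta\alpha A_+\big)\mathbb E\|\hat g\|^2.$$
If $a\le a_0$, the last term is nonpositive. Otherwise $a\le\epsilon/(4G^2)$, and that term is at most $a^2G^2\le a\epsilon/4$. In both cases $\mathbb E\Phi_+\le\Phi$.

At a return in step 1, inequality (16) gives $f(y)-f_*\le\epsilon/2$. Setting $x=y$ and $A=1/\epsilon$ then does not increase $\Phi$. We may therefore regard every run as ending with $A=1/\epsilon$. The number of iterations is bounded, as shown next, and initially $\Phi\le1/2$. Hence $\mathbb Ef(\hat x)-f_*\le\epsilon$.

**Iterations and samples.** In every iteration but the last, $a\ge a_0$. Thus $a^2\ge2\eta\alpha A_+$ and
$$\sqrt{A_+}-\sqrt A\ge\frac a{2\sqrt{A_+}}\ge\sqrt{\eta\alpha/2}.$$
As $A\le1/\epsilon$, there are at most $K$ iterations.

The same iterations have $a\ge\epsilon/(4G^2)$, so their values of $G^{-2}$ sum to at most $4/\epsilon^2$. If the last iteration draws a batch, it has $G^{-2}\le16/\epsilon^2$. By the Cauchy–Schwarz inequality, the number of samples is at most
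$$K+\frac{C_1}\epsilon\sum\frac1G\le K+\frac{C_1\sqrt{20K}}{\epsilon^2},$$
where the sum runs over the iterations that draw a batch. ∎
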